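\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathsf I_d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}
\begin{center}
{\Large\bf Underdamped Anchored Sampling\\[2pt] up to a Sharp Computational Threshold}

\medskip
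Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Anchored Langevin methods sample a non-differentiable potential $U$ with the help of an $m$-strongly convex, $L$-smooth reference potential $U_0$. The known guarantee for the underdamped method needs the mismatch $U-U_0$ to be small. In applications the mismatch is a sum of many, possibly non-convex, terms and grows with the dimension. We determine how large it may be. If the $j$-th term is $G_j$-Lipschitz and depends on $x$ through a projection $P_j$, the relevant size is $\omega=\|\sum_jG_jP_j\|_{\op}$, and as $L/m\to\infty$ there is a sharp computational threshold at $\omega=\sqrt{\pi/2}\,m/\sqrt L$. Below it, the target satisfies a dimension-free log-Sobolev inequality. For convex or concave ridge terms, a momentum-based algorithm then reaches high accuracy from a cold start with $\tO(d)$ gradients of single terms, which is nearly linear time for a diagonal Gaussian anchor. Above the threshold, sampling from the same class is NP-hard. The results apply to regression with SCAD and MCP penalties and to the hidden layer of a ReLU network.
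\end{abstract}

\section{Introduction}

A basic task of Bayesian computation is to \textit{sample} from a density $\pi(x)\propto e^{-U(x)}$ on $\R^d$. Langevin dynamics and their momentum-based variants do this efficiently when $U$ is smooth and strongly convex. Many potentials have neither property. Sparsity penalties such as SCAD and MCP are non-differentiable and non-convex, and the loss of a ReLU network has a kink for every data point and hidden unit.

\textit{Anchoring} \cite{GNZZ} treats such targets by writing $U=U_0+W$, with a well-behaved \emph{anchor} $U_0$ and a \emph{mismatch} $W$. Feng, Nguyen and Zhu \cite{FNZ} recently added momentum to this idea, through the dynamics
\begin{equation}\label{eq:UALD}
dX_t=e^{W(X_t)}V_t\,dt,\qquad dV_t=-e^{W(X_t)}\nabla U_0(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t .
\end{equation}
They show that a discretization reaches Wasserstein accuracy $\varepsilon$ in $\tO(\sqrt d/\varepsilon)$ steps, provided that $\|W\|_\infty$ is small and $\|\nabla W\|_\infty=\mathcal O(d^{-1/2})$. Their experiments \cite[Section 3]{FNZ} expose the obstacle. The mismatch adds up over coordinates, groups, data points or hidden units, and at a fixed smoothing scale the speed $e^W$ collapses or overflows.

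The general theory meets the same obstacle. Perturbation theorems for functional inequalities \cite{HS,AS,CG,FMS,BP} degenerate as the oscillation or the Lipschitz constant of $W$ grows. For $d$ terms of unit size, these are typically of order $d$ and $\sqrt d$. Criteria from spin systems \cite{Helffer,Ledoux,BB} tolerate such growth when the rough terms act on separate coordinates, but they do not cover kinks along overlapping directions. On the algorithmic side, bounds for Lipschitz potentials scale with the squared Lipschitz constant \cite{GLL,FYC}. The composite sampler of \cite{LC} needs an oracle for a convex non-smooth part, and recent bounds with little or no dimension dependence \cite{OpenAI,Guo,CPW} assume a Lipschitz gradient.

We therefore ask: \emph{how large can an additive mismatch be before efficient sampling becomes impossible, and can a momentum-based method work all the way to that point?}

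Let $W=\sum_{j=1}^nw_j$, where $w_j$ is $G_j$-Lipschitz and depends only on an orthogonal projection $P_jx$. Let $J$ contain the indices of all non-convex terms, and put
\begin{equation}\label{eq:omega}
\omega:=\Big\|\sum_{j=1}^nG_jP_j\Big\|_{\op},\qquad
\omega_-:=\Big\|\sum_{j\in J}G_jP_j\Big\|_{\op},\qquad
\Gamma:=\sum_{j=1}^nG_j .
\end{equation}
We call $\omega$ the \emph{spectral mismatch}. For example, if $W=-\tau\sum_{j\le 2d}|a_j\cdot x|$ with random unit vectors $a_j$, then $\omega\asymp\tau$. The Lipschitz constant of this $W$ is of order $\tau\sqrt d$, and its Hessian is unbounded below.

In place of the single speed in \eqref{eq:UALD}, we give each term its own clock. Let $n_j:=\nabla w_j/|\nabla w_j|$, and set $\nabla w_j=n_j=0$ where the gradient vanishes or does not exist. For a cutoff $R\ge1$, the \textit{anchored collision dynamics} (ACD) follows the anchor flow $\dot x=v$, $\dot v=-\nabla U_0(x)$ and redraws $v$ from $\cN(0,\Id)$ at rate $\sqrt m$. In addition, for each $j$ it makes the reflection
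\begin{equation}\label{eq:ACD}
v\mapsto v^{(j)}:=v-2(n_j\cdot v)n_j\quad\text{at rate}\quad r_j(x,v):=\min\big\{(\nabla w_j(x)\cdot v)_+,\,RG_j\big\}.
\end{equation}
To simulate the reflections, run a Poisson clock of rate $R\Gamma$. At each ring, pick $j$ with probability $G_j/\Gamma$ and reflect with probability $r_j/(RG_j)$. A ring costs one gradient of one term. Apart from the cutoff, this is a known construction: it combines the factorized bounces of \cite{PW,BVD} with the reference flow of \cite{Vanetti,Boomerang}.

Our results are the following. We write $c_\star:=\sqrt{2/\pi}\approx0.798$.
\begin{itemize}
\item If $m>\omega_-(c_\star\sqrt L+C_0\omega)$, where $C_0$ is an absolute constant, then $\pi$ satisfies Poincar\'e and log-Sobolev inequalities with constants free of $d$ and $n$ (Theorem~\ref{thm:LSI}).
\item ACD converges in relative entropy at the ballistic rate $\sqrt m$, up to a remainder that is exponentially small in $R^2$, once $R^2(\omega^2+\omega_-\sqrt L)\ll m$ (Theorem~\ref{thm:ACD}). This leads to a cold-start algorithm that works under any log-Sobolev inequality. In the well-conditioned regime it evaluates each term only polylogarithmically often (Theorem~\ref{thm:alg}). Here the non-convex terms are concave ridge functions.
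\item The constant $c_\star$ is optimal, and sampling is NP-hard beyond $\omega=m/(c_\star\sqrt L)$ (Theorem~\ref{thm:hard}). For large $L/m$, the complexity thus jumps at this value from nearly linear to NP-hard (Corollary~\ref{cor:threshold}). Lipschitz continuity cannot be weakened to H\"older continuity (Proposition~\ref{prop:holder}).
\end{itemize}

Several tools are borrowed. We pass from Poincar\'e to log-Sobolev by the localization argument of Chen and Eldan \cite{CE}. Our analysis of ACD follows Lu's Wasserstein corrector method \cite{Lu}, which was carried over to jump processes in \cite{MW,LL} for smooth potentials that are convex or nearly so. We keep a log-determinant term as Lu and Luo \cite{LL} do. The hardness proof uses bistable gadgets in the manner of \cite{Sly,GKK}. Curvature bounds in the sense of quadratic forms appear, for scalar lower bounds, in \cite{ERST}. The new ingredients are Lemmas~\ref{lem:form}, \ref{lem:stein}, \ref{lem:tails} and~\ref{lem:transport}. They show that, once integrated against $\pi$, the singular Hessian of $W$ acts like a matrix of norm about $\omega(\sqrt L+\omega)$.

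\subsection*{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean or Frobenius norm. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. For a vector field $F$, $\nabla F$ is the Jacobian.
\item $\pi$ has \emph{spectral gap} at least $\lambda$ if $\lambda\operatorname{Var}_\pi f\le\|\nabla f\|^2$ for all $f$. It satisfies $\mathrm{LSI}(\alpha)$ if $2\alpha\KL(\nu\|\pi)\le\int|\nabla\log(\nu/\pi)|^2d\nu$ for all $\nu$.
\item $\mathcal W_2$ is the $2$-Wasserstein distance, and $\gamma_d:=\cN(0,\Id)$. We use the Bakry--\'Emery criterion and the Talagrand inequality $\alpha\mathcal W_2^2\le2\KL$ implied by $\mathrm{LSI}(\alpha)$; see \cite{BGL}.
\item Unless stated otherwise, $C$ is an absolute constant that may change from line to line. $\tO$ hides logarithmic factors.
\end{itemize}

\section{Main Results}

The first assumption is in force throughout. The second is needed only for the dynamics and the algorithm.

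\begin{assumption}\label{ass:main}
$U=U_0+\sum_{j=1}^nw_j$, where:
\begin{itemize}
\item[(A)] $U_0\in C^2(\R^d)$ has minimizer $x_*$, and $m\Id\preceq\nabla^2U_0\preceq L\Id$ with $m>0$.
\item[(B)] Each $w_j$ is $G_j$-Lipschitz, and $w_j=w_j\circ P_j$ for a nonzero orthogonal projection $P_j$. The terms with $j\notin J$ are convex.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:ridge}
For $j\in J$, the term $w_j$ is concave and $P_j$ has rank one.
\end{assumption}

A ridge function $h(a\cdot x)$ with $h'$ of bounded variation is the sum of a convex and a concave Lipschitz ridge function, so Assumption~\ref{ass:ridge} allows all such terms. From \eqref{eq:omega} we have $\Gamma\le\omega\min\{n,d\}$ and, for every vector or matrix $A$,
\begin{equation}\label{eq:frame}
\sum_jG_j|P_jA|^2\le\omega|A|^2,\qquad\sum_{j\in J}G_j|P_jA|^2\le\omega_-|A|^2 .
\end{equation}
We call the terms \emph{regular} if they are smooth with bounded Hessians. The Gaussian smoothings $w_j^\mu:=w_j*\cN(0,\mu^2\Id)$ are regular and converge uniformly to $w_j$ as $\mu\to0$. They inherit $G_j$, $P_j$, convexity and concavity. Smoothing is used only inside proofs.

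\subsection{Continuous-Time Analysis}

\subsubsection{Functional inequalities}

Let the terms be regular. Write $\nabla^*H:=H\cdot\nabla U-\operatorname{div}H$ for the adjoint of $\nabla$ in $L^2(\pi)$. The operator $\cL:=\nabla^*\nabla$ is essentially self-adjoint on $C_c^\infty$, because $\pi$ is positive and locally Lipschitz \cite{Wielens}. For compactly supported vector fields $F,H$ with square-integrable derivatives, integration by parts gives Bochner's identity
\begin{equation}\label{eq:bochner}
\langle\nabla^*H,\nabla^*F\rangle=\int\big[\tr(\nabla H\nabla F)+H^\top\nabla^2U\,F\big]d\pi .
\end{equation}

A further integration by parts removes one derivative from $\nabla^2w_j$, but it brings in $\nabla^*$, which involves all the other terms. The next lemma shows that this circle closes.

\begin{lemma}[Form bound]\label{lem:form}
For regular terms and $F,H$ as above,
\begin{align}
\|\nabla^*H\|&\le\|\nabla H\|+(\sqrt L+\omega)\|H\|,\label{eq:div}\\
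\Big|\int H^\top\nabla^2W\,F\,d\pi\Big|&\le\omega\Big(\|F\|\|\nabla H\|+\|H\|\|\nabla F\|+(\sqrt L+\omega)\|F\|\|H\|\Big).\label{eq:form}
\end{align}
\end{lemma}

\begin{proof}
We have $\nabla w_j=P_j\nabla w_j$ and
\[
P_jH\cdot\nabla(\nabla w_j\cdot F)=H^\top\nabla^2w_jF+\nabla w_j^\top(\nabla F)P_jH .
\]
Integrating against $\pi$ gives
\begin{equation}\label{eq:oneterm}
\Big|\int H^\top\nabla^2w_j\,F\,d\pi\Big|\le G_j\Big(\int|P_jF|\,|\nabla^*(P_jH)|\,d\pi+\|P_j\nabla F\|\,\|P_jH\|\Big).
\end{equation}
Let $\Lambda_0\ge0$ be the least constant such that $\|\nabla^*H\|\le\|\nabla H\|+\Lambda_0\|H\|$ for all $H$. It is finite by \eqref{eq:bochner}. Apply this bound to $P_jH$ in \eqref{eq:oneterm}, and sum over $j$ using Cauchy--Schwarz and \eqref{eq:frame}. The result is \eqref{eq:form} with $\Lambda_0$ in place of $\sqrt L+\omega$. Now \eqref{eq:bochner} with $F=H$ yields
\[
\|\nabla^*H\|^2\le\|\nabla H\|^2+2\omega\|H\|\|\nabla H\|+(L+\omega\Lambda_0)\|H\|^2 .
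\]
By minimality, $\Lambda_0\le\max\{\omega,\sqrt{L+\omega\Lambda_0}\}$, and hence $\Lambda_0\le\sqrt L+\omega$.
\end{proof}

Lemma~\ref{lem:form} already gives the order of the threshold. To obtain the constant, we must avoid Cauchy--Schwarz in the first integral on the right of \eqref{eq:oneterm}. We compare $\nabla^*H/|H|$ with a Gaussian by Stein's method \cite{Stein}, after removing its rough part.

\begin{lemma}[Sharp first-moment bound]\label{lem:stein}
For regular terms and $H\in C_c^\infty(\R^d;\R^d)$,
\[
\int|H|\,|\nabla^*H|\,d\pi\le c_\star\sqrt L\,\|H\|^2+C\|H\|\big(\|\nabla H\|+\omega\|H\|\big).
\]
\end{lemma}

\begin{proof}
Rescale so that $L=1$. Let $H\ne0$, and put $f:=\nabla^*H$, $a:=\|H\|$ and $b:=\|\nabla H\|+\omega a$. If $b\ge a$, then \eqref{eq:div} bounds the integral by $a(a+b)\le2ab$. So assume $b<a$, which forces $\omega<1$.

\textbf{Step 1 (removing the rough part).}
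Let $u\in C_c^\infty$. Taking both fields equal to $\nabla u$ in \eqref{eq:bochner} and \eqref{eq:form} gives
\[
\|\cL u\|^2\ge\|\nabla^2u\|^2-2\|\nabla u\|\|\nabla^2u\|-2\|\nabla u\|^2,
\]
so $\|\nabla^2u\|\le\|\cL u\|+3\|\nabla u\|$. The same two formulas for the pair $H,\nabla u$ then give
\[
\langle f,\cL u\rangle\le b\|\nabla^2u\|+4a\|\nabla u\|\le b\|\cL u\|+7a\|\nabla u\| .
\]
The bound between the outer terms extends to the domain of $\cL$. Take $u=\tilde f:=(1+\tau\cL)^{-1}f$ with $\tau:=b^2/a^2$. The left side becomes $Y^2:=\|\nabla\tilde f\|^2+\tau\|\cL\tilde f\|^2$, and the right side is at most $8aY$. Since $f-\tilde f=\tau\cL\tilde f$, we obtain
\begin{equation}\label{eq:split}
\|\nabla\tilde f\|\le8a,\qquad\|f-\tilde f\|\le8b .
\end{equation}

\textbf{Step 2 (Stein equation).}
Let $g$ be the odd function with
\[
g(s)=1-c_\star\int_0^\infty e^{-sr-r^2/2}\,dr\qquad\text{for }s\ge0 .
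\]
Then $g(0)=0$, $|g|\le1$ and $0<g'\le1$. Moreover $g'$ is Lipschitz, $(1+|s|)(g'+|g''|)\le C$, and
\[
|s|=c_\star+sg(s)-g'(s).
\]
Define $\psi:=|H|\,g(\tilde f/|H|)$ and $K:=g'(\tilde f/|H|)\,H$, both equal to zero where $H=0$. These are $C$-Lipschitz functions of $(\tilde f,H)$, and they are bounded by $|H|$. Hence $\|\nabla K\|\le Ca$, and $\|\nabla^*K\|\le Ca$ by \eqref{eq:div}. The Stein equation and the chain rule give
\begin{equation}\label{eq:steinid}
|H||\tilde f|=c_\star|H|^2+\tilde f\psi-K\cdot H,\qquad
|H\cdot\nabla\psi-K\cdot\nabla\tilde f|\le C|H||\nabla H| .
\end{equation}

\textbf{Step 3 (conclusion).}
By \eqref{eq:split} and \eqref{eq:steinid}, consecutive members of the following list differ by at most $Cab$:
\[
\langle\tilde f,\psi\rangle,\qquad
\langle f,\psi\rangle=\langle H,\nabla\psi\rangle,\qquad
\langle K,\nabla\tilde f\rangle=\langle\nabla^*K,\tilde f\rangle,\qquad
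\langle\nabla^*K,\nabla^*H\rangle .
\]
At each point $K$ is a nonnegative multiple of $H$, so $K^\top\nabla^2U_0H\le K\cdot H$. Thus \eqref{eq:bochner} and \eqref{eq:form} bound the last member by $\langle K,H\rangle+Cab$. Integrating the identity in \eqref{eq:steinid} gives $\int|H||\tilde f|\,d\pi\le c_\star a^2+Cab$. Replacing $\tilde f$ by $f$ costs at most $8ab$.
\end{proof}

\begin{theorem}[Dimension-free functional inequalities]\label{thm:LSI}
There is an absolute constant $C_0$ with the following property. If Assumption~\ref{ass:main} holds and
\[
\lambda:=m-\omega_-\big(c_\star\sqrt L+C_0\,\omega\big)>0,
\]
then $\pi$ has spectral gap at least $\lambda$ and satisfies $\mathrm{LSI}(\lambda^2/(12m))$.
\end{theorem}

\begin{proof}
Both inequalities pass to uniform limits of potentials, so we may take regular terms.

\textbf{Step 1 (spectral gap).}
Let $F=\nabla u$ with $u\in C_c^\infty$. In \eqref{eq:bochner} with $H=F$, the convex terms contribute a nonnegative amount. For $j\in J$, use \eqref{eq:oneterm} and apply Lemma~\ref{lem:stein} to $P_jF$. Summing with \eqref{eq:frame} gives
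\[
\|\cL u\|^2\ge\|\nabla F\|^2-C\omega_-\|F\|\|\nabla F\|+\big(m-c_\star\omega_-\sqrt L-C\omega_-\omega\big)\|F\|^2\ge\lambda\|\nabla u\|^2,
\]
with $C_0:=C+C^2/4$. So $\cL$ has no spectrum in $(0,\lambda)$. Its kernel consists of the constants.

\textbf{Step 2 (localization, following \cite{CE}).}
The measure $\pi_{t,y}\propto e^{y\cdot x-t|x|^2/2}\pi$ satisfies Assumption~\ref{ass:main} with $m+t$ and $L+t$. Put $\lambda_t:=m+t-\omega_-(c_\star\sqrt{L+t}+C_0\omega)$. Since $c_\star\omega_-\sqrt L<m$,
\begin{equation}\label{eq:lambdat}
0\le1-\dot\lambda_t\le\frac{m}{2L\sqrt{1+t/L}}\le\frac12,\qquad\text{so}\qquad\lambda_t\ge\lambda+\frac t2 .
\end{equation}
By Step 1, $\operatorname{Cov}(\pi_{t,y})\preceq\Id/\lambda_t$ for every $y$. These covariances are the Hessians of the log-Laplace transform, so linear functions are sub-Gaussian under $\pi_{t,y}$. Entropy duality then gives, for every $\nu'$,
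\[
|\operatorname{mean}\nu'-\operatorname{mean}\pi_{t,y}|^2\le2\KL(\nu'\|\pi_{t,y})/\lambda_t .
\]

It suffices to consider $\nu$ such that $\log(\nu/\pi)$ is smooth, bounded and Lipschitz. Let $Y_t=tX+B_t$, where $B$ is a Brownian motion independent of $X$. The law of $X$ given $(Y_s)_{s\le t}$ is $\nu_{t,Y_t}$ under the prior $\nu$, and $\pi_{t,Y_t}$ under the prior $\pi$. In its own filtration, $Y$ has the posterior mean as drift. With $X\sim\nu$, the chain rule and Girsanov's theorem give
\[
k(t):=\E\,\KL(\nu_{t,Y_t}\|\pi_{t,Y_t})=\KL(\nu\|\pi)-\frac12\int_0^t\E|\operatorname{mean}\nu_{s,Y_s}-\operatorname{mean}\pi_{s,Y_s}|^2ds .
\]
Thus $\dot k\ge-k/\lambda_t$. For $t>t_0:=\sup\|\nabla^2U\|_{\op}$, the Bakry--\'Emery criterion gives $2(t-t_0)k(t)\le\int|\nabla\log(\nu/\pi)|^2d\nu$. Hence $\mathrm{LSI}(\alpha)$ holds with
\[
\alpha=\lim_{t\to\infty}(t-t_0)\exp\Big(-\int_0^t\frac{ds}{\lambda_s}\Big)=\lambda\exp\Big(-\int_0^\infty\frac{1-\dot\lambda_s}{\lambda_s}\,ds\Big).
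\]
Split the last integral at $s=L$ and use \eqref{eq:lambdat}. It is at most
\[
\frac mL\Big(\log\Big(1+\frac L{2\lambda}\Big)+2\Big)\le\log\Big(1+\frac m{2\lambda}\Big)+2 .
\]
As $\lambda\le m$, we get $\alpha\ge2\lambda^2/(3e^2m)\ge\lambda^2/(12m)$.
\end{proof}

\subsubsection{Non-asymptotic convergence bound}

An $L^2$ rate would lose a factor $d$ from a cold start, so we work with entropy. This calls for a nonlinear version of Lemma~\ref{lem:form}, and we begin with a tail bound for the score. Put $\Lambda:=6(\sqrt L+\omega)$.

\begin{lemma}[Tails of the score]\label{lem:tails}
Let Assumptions~\ref{ass:main} and~\ref{ass:ridge} hold with regular terms. Then $\int e^{|\partial_aU|/\Lambda}d\pi\le3$ for every unit vector $a$.
\end{lemma}

\begin{proof}
Choose signs so that each $\pm w_j$ is convex, and let $Q:=L\Id+\sum_j\pm\nabla^2w_j$. Then $-Q\preceq\nabla^2U\preceq Q$, so $2|b^\top\nabla^2U\,a|\le a^\top Qa+b^\top Qb$. Fix $|\theta|\le1/\Lambda$, and let $\E_\theta$ denote expectation under the law proportional to $e^{\theta\partial_aU}\pi$. Define the finite numbers
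\[
A_1:=\max_{|b|=1}\E_\theta|\partial_bU|,\qquad A_2:=\max_{|b|=1}\E_\theta[b^\top Qb].
\]
For a unit vector $b$ and a Lipschitz function with $|\chi|\le1$, integration by parts gives
\begin{equation}\label{eq:tiltibp}
\big|\E_\theta[\partial_b\chi]-\E_\theta[\chi\,\partial_bU]\big|=\big|\theta\,\E_\theta[\chi\,b^\top\nabla^2U\,a]\big|\le A_2/\Lambda .
\end{equation}
First take $\chi=\tanh(\partial_bU/\Lambda)$. Since $|s|\le\Lambda+s\tanh(s/\Lambda)$, this gives $A_1\le\Lambda+2A_2/\Lambda$. Next apply \eqref{eq:tiltibp} in the direction $b'=P_jb/|P_jb|$ with $\chi=\partial_{b'}w_j/G_j$. This gives
\[
|\E_\theta[b^\top\nabla^2w_j\,b]|\le G_j|P_jb|^2(A_1+A_2/\Lambda).
\]
Summing over $j$ yields $A_2\le L+\omega\Lambda+3\omega A_2/\Lambda$, and so $A_2\le2(L+\omega\Lambda)\le\Lambda^2/3$. Finally, $\chi=1$ shows that $|\frac d{d\theta}\log\int e^{\theta\partial_aU}d\pi|\le\Lambda/3$. Hence $\int e^{\pm\partial_aU/\Lambda}d\pi\le e^{1/3}<3/2$.
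\end{proof}

Let $\cB_U(y,x):=U(y)-U(x)-\nabla U(x)\cdot(y-x)$. Across a concave kink this quantity is negative to \emph{first} order in $|y-x|$. The next lemma shows that, along an optimal transport to $\pi$, it is negative only to second order on average.

We use the following regularity result \cite[Corollary 5]{CF}: the Brenier map between two positive, locally H\"older densities on $\R^d$ is a $C^1$ diffeomorphism. Its Jacobian is then symmetric and positive definite.

\begin{lemma}[Convexity on average]\label{lem:transport}
Let Assumptions~\ref{ass:main} and~\ref{ass:ridge} hold with regular terms. Let $Z$ have a smooth positive density and a finite fourth moment, and let $\cT$ be the Brenier map from its law to $\pi$. Put $\xi:=Z-\cT(Z)$, and let $N$ be the positive part of the matrix $\Id-\nabla\cT(Z)^{-1}$. Then for every $R\ge1$,
\[
\E\Big[\cB_U(\cT(Z),Z)+\frac{|N|^2}4\Big]\ge\Big(\frac m2-\omega_-\Lambda R^2-4\omega_-^2\Big)\E|\xi|^2-2\Gamma\Lambda e^{-R^2/2}\big(\E|\xi|^4\big)^{1/2}.
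\]
\end{lemma}

\begin{proof}
The anchor contributes at least $m|\xi|^2/2$ to $\cB_U$, and the convex terms contribute at least zero. Fix $j\in J$ and write $w_j(x)=h(a\cdot x)$, where $a=a_j$ is a unit vector.

Regard all quantities as functions of $y=\cT(Z)\sim\pi$, and let a prime denote $\partial_a$ in this variable. Put $s:=a\cdot y$ and $\delta:=a\cdot\xi$. Since $\nabla_y\xi\succeq-N$, we have $(\delta')_-\le|Na|\le1$. Define
\[
\Psi:=\int_s^{s+\delta}\big[h(s+\delta)-h(r)\big]dr-\frac{G_j}2\,\delta|\delta|,\qquad\text{so that}\quad|\Psi|\le G_j\delta^2 .
\]
Writing $\dot h$ for the derivative of $h$, we have $\cB_{w_j}(y,Z)=h(s)-h(s+\delta)+\dot h(s+\delta)\delta$. Differentiation gives
\[
\Psi'=\cB_{w_j}(y,Z)+\big(\dot h(s+\delta)\delta-G_j|\delta|\big)\delta' .
\]
The coefficient of $\delta'$ lies in $[-2G_j|\delta|,0]$. Therefore
\[
\cB_{w_j}(y,Z)+2G_j|\delta||Na|\ge\Psi' .
\]
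Multiply by a smooth cutoff, integrate by parts against $\pi$, and remove the cutoff by dominated convergence. This yields
\begin{equation}\label{eq:ridge}
\E\,\cB_{w_j}(y,Z)\ge-G_j\,\E\big[\delta^2|\partial_aU(y)|\big]-2G_j\,\E\big[|\delta||Na|\big].
\end{equation}
Lemma~\ref{lem:tails} and $r_+^2\le e^r$ give $\|(|\partial_aU|-\Lambda R^2)_+\|\le2\Lambda e^{-R^2/2}$. Hence
\[
\E\big[\delta^2|\partial_aU(y)|\big]\le\Lambda R^2\,\E\delta^2+2\Lambda e^{-R^2/2}(\E|\xi|^4)^{1/2}.
\]
Now sum \eqref{eq:ridge} over $j\in J$. By \eqref{eq:frame}, $\sum_JG_j(a_j\cdot\xi)^2\le\omega_-|\xi|^2$ and
\[
2\sum_{j\in J}G_j|a_j\cdot\xi||Na_j|\le2\omega_-|\xi||N|\le4\omega_-^2|\xi|^2+\tfrac14|N|^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Entropy decay for ACD]\label{thm:ACD}
Let Assumptions~\ref{ass:main} and~\ref{ass:ridge} hold, and suppose that
\begin{equation}\label{eq:small}
128R^2\big(\omega^2+\omega_-\sqrt L\big)\le m .
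\end{equation}
Start ACD from $\rho_0\otimes\gamma_d$, where $\rho_0$ is a non-degenerate Gaussian. Let $T>0$, and let $B$ be an upper bound for
\[
d,\quad L/m,\quad\Gamma^2/m,\quad\sqrt m\,T,\quad\KL(\rho_0\|\pi),\quad m\big(\E|X_0-x_*|^4\big)^{1/2}.
\]
Then
\[
\KL\big(\mathrm{Law}(X_T)\,\|\,\pi\big)\le CB^3\Big(e^{-\sqrt m\,T/13}+e^{-R^2/8}\Big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 0 (normalization and moments).}
Rescale space and time so that $m=1$, $x_*=0$ and $U_0(0)=0$. Until Step 5 the terms are regular.

The energy $E:=U_0(x)+|v|^2/2$ changes only at refreshments. There it increases by at most half the squared norm of the new velocity. So all moments of $(X_t,V_t)$ are bounded on $[0,T]$, and $\E|X_t|^4\le CB^4$. Integration by parts and $2x\cdot\nabla U\ge|x|^2-\Gamma^2$ give
\begin{equation}\label{eq:pimoment}
\int|x|^4d\pi\le(2d+4+\Gamma^2)^2 .
\end{equation}

Let $p_t$ be the density of $(X_t,V_t)$ and let $\Pi:=\pi\otimes\gamma_d$. Split $\cH:=\KL(p_t\|\Pi)=\cH_x+\cH_v$ into the relative entropy of the position and the mean conditional relative entropy of the velocity. Talagrand's inequality, applied conditionally on $X_t$, gives a variable $V'\sim\gamma_d$, independent of $X_t$, with
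\begin{equation}\label{eq:tal}
\E|V_t-V'|^2\le2\cH_v .
\end{equation}
Below, $\eta:=CB^3e^{-R^2/8}$ with $C$ large enough, and $\zeta\sim\cN(0,1)$.

\textbf{Step 1 (dissipation).}
The anchor flow preserves $E$ and Lebesgue measure, and the jump rates are bounded. Duhamel's formula along the flow therefore gives $c'e^{-C'E}\le p_t\le C'e^{-c'E}$ on $[0,T]$, with constants depending on all parameters. These bounds justify differentiating $\cH$ along the flow. With $g:=p_t/\Pi$, and $\bar p_t$ the position marginal,
\[
\dot\cH=\E[V_t\cdot\nabla W(X_t)]+\sum_j\E\Big[r_j\log\frac{g(X_t,V_t^{(j)})}{g(X_t,V_t)}\Big]+\int(\bar p_t\gamma_d-p_t)\log g .
\]
The last term equals $-\cH_v-\KL(\bar p_t\gamma_d\|p_t)$. In the $j$-th summand, use $\log r\le r-1$ and the invariance of $\Pi$ under the reflection. This bounds the summand by $\E[r_j(X_t,V_t^{(j)})-r_j(X_t,V_t)]$. The integrand here is $-\nabla w_j\cdot V_t$ truncated to $[-RG_j,RG_j]$. Hence
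\[
\dot\cH\le-\cH_v+\sum_jG_j\,\E(|n_j\cdot V_t|-R)_+ .
\]
We have $(|s|-R)_+\le(|s'|-R/2)_++(s-s')^2/(2R)$ and $\E(|\zeta|-R/2)_+\le e^{-R^2/8}$. Since $n_j$ lies in the range of $P_j$, \eqref{eq:frame} and \eqref{eq:tal} give
\begin{equation}\label{eq:diss}
\dot\cH\le-(1-\omega/R)\cH_v+\Gamma e^{-R^2/8}\le-\tfrac12\cH_v+\eta .
\end{equation}

\textbf{Step 2 (the mean force of the collisions).}
The generator maps $v$ to $F:=-\nabla U_0(x)-v+f(x,v)$, where
\[
f(x,v):=-\sum_j\phi_j(n_j\cdot v)\,n_j,\qquad\phi_j(s):=2s_+\min\{|\nabla w_j(x)|s_+,\,RG_j\}.
\]
Each $\phi_j$ is $4RG_j$-Lipschitz. By \eqref{eq:frame}, $f$ is therefore $4R\omega$-Lipschitz in $v$. Also,
\[
0\le|\nabla w_j|-\E\phi_j(\zeta)\le2G_j\,\E[\zeta(\zeta-R)_+]\le G_je^{-R^2/2}.
\]
Put $\Delta:=\E[f(X_t,V_t)\mid X_t]+\nabla W(X_t)$. By \eqref{eq:tal} and \eqref{eq:small},
\begin{equation}\label{eq:force}
2\E|\Delta|^2\le2\big(4R\omega\sqrt{2\cH_v}+\Gamma e^{-R^2/2}\big)^2\le\cH_v+4\Gamma^2e^{-R^2}.
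\end{equation}

\textbf{Step 3 (second derivative of the Wasserstein distance).}
Fix $\sigma\in(0,1]$. Let $Z_t:=X_t+\sigma Y$ with an independent $Y\sim\gamma_d$, and let $\rho_t^\sigma$ be its density. Write $u_t(z)$ and $\Sigma_t(z)$ for the mean and covariance of $V_t$ given $Z_t=z$.

The function $F$ is continuous. Dynkin's formula, applied to the Gaussian kernel and to its product with $v$, shows that $\rho^\sigma$ and $u$ are $C^1$ in $(t,z)$. It also gives $\partial_t\rho^\sigma+\operatorname{div}(\rho^\sigma u)=0$ and
\[
b:=\partial_tu+(u\cdot\nabla)u=\E[F\mid Z_t=z]-\frac{\operatorname{div}(\rho^\sigma\Sigma)}{\rho^\sigma}.
\]
The last quotient equals $-\sigma^{-1}\E[(V_t-u)\,((V_t-u)\cdot Y)\mid Z_t=z]$. So $u$ and $b$ are bounded in $L^4(\rho^\sigma_t)$, uniformly on $[0,T]$.

A solution of the continuity equation with a locally Lipschitz, integrable velocity field is transported by the characteristics, which exist globally almost everywhere \cite[Proposition 8.1.8]{AGS}. This gives random curves $z_t\sim\rho_t^\sigma$ with $\dot z_t=u_t(z_t)$ and $\ddot z_t=b_t(z_t)$. They are twice continuously differentiable in $L^2$.

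Let $D(t):=\frac12\mathcal W_2^2(\rho_t^\sigma,\pi)$. Let $\cT_t,\xi,N$ be as in Lemma~\ref{lem:transport} for $Z_t$, and let $A:=\nabla\cT_t(Z_t)$. For each $t$, the function $s\mapsto\frac12\E|z_s-\cT_t(z_t)|^2$ lies above $D$ and touches it at $s=t$. Its second derivative is bounded uniformly in $s$ and $t$. Hence $D$ is semiconcave and, for almost every $t$,
\begin{equation}\label{eq:D2}
\dot D=\E[\xi\cdot u],\qquad
\ddot D\le\E|u|^2+\E[\xi\cdot b]=\E\big[|u|^2+\tr\big(\Sigma(\Id-A)\big)+\xi\cdot F\big].
\end{equation}
The last equality is an integration by parts with increasing cutoffs. They are removed by monotone convergence, since $\tr(\Sigma A)\ge0$.

\textbf{Step 4 (closing the inequalities).}
Let $k(z)$ be the relative entropy of $\mathrm{Law}(V_t\mid Z_t=z)$ with respect to $\gamma_d$. Convexity gives $\E k\le\cH_v$. Comparison with the Gaussian of the same mean and covariance gives
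\[
2k\ge|u|^2+\tr\Sigma-d-\log\det\Sigma .
\]
In particular $|\dot D|\le D+\cH_v$. With $\bar A:=(\Id+A)/2$, we have $\tr(\Sigma\bar A)\ge d+\log\det(\Sigma\bar A)$. If $a_i$ are the eigenvalues of $A$, it follows that
\begin{equation}\label{eq:logdet}
|u|^2+\tr\big(\Sigma(\Id-A)\big)+\log\det A\le4k-\sum_i\log\frac{(1+a_i)^2}{4a_i}\le4k-\frac{|N|^2}4 .
\end{equation}
The last step uses $\log\frac{(1+a)^2}{4a}\ge(\frac{a-1}{a+1})^2\ge\frac14(1-\frac1a)_+^2$.

Given $X_t$, the variables $Z_t$ and $V_t$ are independent. Hence
\[
\E[\xi\cdot F]=-\dot D-\E[\xi\cdot\nabla U(Z_t)]+\E[\xi\cdot\Delta]+\mathcal O(\sigma),
\]
where the implied constant depends on the Lipschitz constant of $\nabla U$ and on $B$. The change of variables formula $\rho_t^\sigma=(\pi\circ\cT_t)\det\nabla\cT_t$ gives
\[
-\xi\cdot\nabla U(Z_t)=\log\det A-\log\frac{\rho_t^\sigma}\pi(Z_t)-\cB_U(\cT_t(Z_t),Z_t).
\]
Inserting these two identities and \eqref{eq:logdet} into \eqref{eq:D2}, we get
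\[
\ddot D+\dot D\le4\cH_v-\KL(\rho_t^\sigma\|\pi)-\E\Big[\cB_U+\frac{|N|^2}4\Big]+\frac D4+2\E|\Delta|^2+\mathcal O(\sigma).
\]
By \eqref{eq:small}, $\omega_-\Lambda R^2+4\omega_-^2\le1/8$. By Step 0, $\E|\xi|^4\le CB^4$. So Lemma~\ref{lem:transport} and \eqref{eq:force} yield
\begin{equation}\label{eq:D3}
\ddot D+\dot D\le5\cH_v-\cH_x-\tfrac12D+\eta+e_\sigma(t),
\end{equation}
where $e_\sigma:=(\cH_x-\KL(\rho_t^\sigma\|\pi))_++\mathcal O(\sigma)$. This error is bounded. By lower semicontinuity of relative entropy, it tends to zero pointwise as $\sigma\to0$.

Set $\mathcal E:=12\cH+\dot D+D$, so that $11\cH\le\mathcal E\le13\cH+2D$. By \eqref{eq:diss} and \eqref{eq:D3},
\[
\dot{\mathcal E}\le-\cH-\tfrac12D+13\eta+e_\sigma\le-\tfrac1{13}\mathcal E+13\eta+e_\sigma .
\]
This holds in the sense of distributions, because the singular part of $\ddot D$ is nonpositive. Apply Gr\"onwall's inequality between times tending to $0$ and to $T$, and then let $\sigma\to0$. Since $\cH(0)+D(0)\le CB^2$, we obtain $\cH(T)\le CB^2e^{-T/13}+C\eta$. This proves the theorem for regular terms.

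\textbf{Step 5 (non-differentiable terms).}
Run ACD for $(w_j)$ and for $(w_j^\mu)$ with the same initial state, clocks, indices, fresh velocities and uniform acceptance variables. Flows and reflections preserve Lebesgue measure, so the position of the first process has a density at each ring. Almost surely, every $w_j$ is differentiable there.

At such a point $x$, convexity or concavity implies that $\nabla w_j^\mu(x^\mu)\to\nabla w_j(x)$ whenever $x^\mu\to x$ \cite[Theorem 24.5]{Rock}. By induction over the finitely many events, almost surely the acceptance decisions agree for small $\mu$, and $X_T^\mu\to X_T$. The bound passes to the limit, since $\KL(\rho_0\|\pi^\mu)\to\KL(\rho_0\|\pi)$ and relative entropy is jointly lower semicontinuous.
\end{proof}

\subsection{Discrete-Time Analysis}

Condition \eqref{eq:small} is stronger than the condition of Theorem~\ref{thm:LSI}. We remove it by using ACD inside the proximal sampler \cite{LST}. Suppose that $\pi$ satisfies $\mathrm{LSI}(\alpha)$, fix an accuracy $\varepsilon\in(0,1)$, and define
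\[
\beta:=m+\omega^2+\omega_-\sqrt L,\qquad
M:=\max\Big\{2,\,d,\,\frac1\varepsilon,\,\frac Lm,\,\frac{\Gamma^2}m,\,\frac m\alpha\Big\},\qquad\ell:=c\log M,
\]
where $c$ is a large absolute constant. Set
\[
R:=\sqrt\ell,\qquad s:=2^{15}\ell^2\beta,\qquad T:=\frac\ell{\sqrt{m+s}},\qquad K:=\Big\lceil\ell\Big(1+\frac s\alpha\Big)\Big\rceil .
\]
The \textit{anchored collision Monte Carlo} (ACMC) algorithm draws $x_0\sim\cN(x_*,\Id/L)$ and repeats two steps for $k=0,\dots,K-1$:
\begin{enumerate}
\item Draw $z_k\sim\cN(x_k,\Id/s)$.
\item Run ACD for time $T$ with anchor $U_0+\frac s2|\cdot-z_k|^2$ and refreshment rate $\sqrt{m+s}$, starting from $\cN(z_k,\Id/s)\otimes\gamma_d$. Let $x_{k+1}$ be the final position.
\end{enumerate}

\begin{theorem}[Complexity from a cold start]\label{thm:alg}
Let Assumptions~\ref{ass:main} and~\ref{ass:ridge} and $\mathrm{LSI}(\alpha)$ hold. Then the law of $x_K$ is within total variation distance $\varepsilon$ of $\pi$. With
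\[
\mathcal K:=C\Big(1+\frac\beta\alpha\Big)\log^4M,
\]
the expected number of evaluations of $\nabla w_j$ is at most $\mathcal KG_j/\sqrt\beta\le\mathcal K$. The expected total over all $j$ is at most $\mathcal K\min\{n,d\}$. The algorithm draws at most $\mathcal K$ Gaussian vectors in expectation, and it follows anchor flows for a total time of at most $\mathcal K/\sqrt\beta$.
\end{theorem}

\begin{proof}
Normalize $m=1$, $x_*=0$ and $U(0)=0$. Then
\begin{equation}\label{eq:growth}
\tfrac14|x|^2-\Gamma^2\le U(x)\le\tfrac L2|x|^2+\Gamma|x| .
\end{equation}
In Steps 1--3, $\mathsf P$ denotes a quantity bounded by $(cM)^C$, with $C$ independent of $c$. In particular $s,K\le\mathsf P$.

\textbf{Step 1 (the ideal chain).}
The ideal chain draws $x_{k+1}$ exactly from $\pi_{z_k}$, where $\pi_z\propto e^{-s|x-z|^2/2}\pi$. Under $\mathrm{LSI}(\alpha)$, its laws $\nu_k$ satisfy \cite[Theorem 3]{CCSW}
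\[
\KL(\nu_k\|\pi)\le(1+\alpha/s)^{-2k}\,\KL(\nu_0\|\pi).
\]
By \eqref{eq:growth}, $\KL(\nu_0\|\pi)\le\mathsf P$, and hence $\KL(\nu_K\|\pi)\le\mathsf Pe^{-2\ell}$. Talagrand's inequality and \eqref{eq:pimoment} give $\E|z_k|^2\le\mathsf P$ along this chain.

\textbf{Step 2 (one iteration).}
The measure $\pi_z$ has the same mismatch as $\pi$, and its anchor has constants $1+s$ and $L+s$. Condition \eqref{eq:small} holds for it, because
\[
128\ell\big(\omega^2+\omega_-\sqrt{L+s}\big)\le128\ell\big(\beta+\sqrt{\beta s}\big)\le\frac s{256}+\frac s{\sqrt2}\le s .
\]
The minimizer of this anchor is within distance $L|z|$ of $z$. With $\rho_0=\cN(z,\Id/s)$ we have $\pi_z\propto e^{-U}\rho_0$, so $\KL(\rho_0\|\pi_z)\le\E_{\rho_0}U-\inf U$. By \eqref{eq:growth}, Theorem~\ref{thm:ACD} applies with $B=\mathsf P(1+|z|^2)$.

By Pinsker's inequality, the total variation error of the iteration is at most $\min\{1,CB^{3/2}e^{-\ell/26}\}$. Since $\min\{1,r\}\le r^{2/3}$, this is at most $\mathsf P(1+|z|^2)e^{-\ell/39}$.

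\textbf{Step 3 (summing the errors).}
Couple ACMC with the ideal chain until they first disagree. By Steps 1 and 2, the total error is at most $(cM)^CM^{-c/39}$. For a large absolute $c$, this is at most $1/M\le\varepsilon$.

\textbf{Step 4 (cost).}
On average, an iteration evaluates $\nabla w_j$ exactly $RG_jT\le\sqrt\ell\,G_j/\sqrt\beta$ times and refreshes the velocity $\ell$ times. We also have $T\le\beta^{-1/2}$ and $K\le C\ell^3(1+\beta/\alpha)$. Finally, $G_j\le\omega\le\sqrt\beta$ and $\Gamma\le\omega\min\{n,d\}$.
\end{proof}

\begin{remark}[Running time]\label{rem:time}
The theorem takes the anchor flow to be solved exactly. If $U_0$ is a diagonal quadratic, the flow is explicit and costs $\mathcal O(d)$ operations per event. We count elementary functions and scalar random draws as unit operations. For terms $h_j(a_j\cdot x)$ with derivatives of unit cost, the expected running time is then $\mathcal O(n+\mathcal Kd\min\{n,d\})$. The proof is unchanged if $\beta$ is replaced by an upper bound of the same order.
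\end{remark}

\begin{remark}[Comparison with earlier bounds]
Let $n\asymp d$, and let $G_j,\omega,m,L,\alpha$ be of order one. The Lipschitz constant of $W$ is typically of order $\sqrt d$, so the guarantee of \cite{FNZ} does not apply. The bounds of \cite{FYC}, and of \cite{GLL} for convex terms, amount to $\tO(d^2)$ evaluations of single terms. ACMC uses $\tO(d)$. This is optimal up to logarithms: for $w_j=\pm x_j$ with unknown signs, a sampler must read a constant fraction of the terms.
\end{remark}

\subsection{Hardness and the Threshold}

Put $\omega_c:=m/(c_\star\sqrt L)$. In this subsection constants may depend on the fixed parameters of each statement.

\begin{theorem}[Hardness]\label{thm:hard}
Fix rational numbers $0<m\le L$ and any $\bar\omega>\omega_c$. Consider the targets with $\omega\le\bar\omega$ whose anchor is a quadratic with diagonal Hessian entries in $\{m,L\}$, and whose terms are $\pm|a_j\cdot x|$ with rational $a_j$. Their spectral gaps are not bounded away from zero. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples even the coordinate signs of every such target within total variation distance $1/4$.
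\end{theorem}

\begin{proof}
We reduce from \textsc{Max-Cut}. Let $E$ be the edge set of a graph on $k$ vertices, with $k$ large. Fix a rational $\theta\in(\omega_c,\bar\omega)$, and put $\epsilon:=k^{-5}$ and $N:=\epsilon^{-3}$. For $u\in\R^k$ and $z\in\R^{k\times N}$, let
\[
U(u,z):=\frac m2|u|^2+\frac L2|z|^2-\theta\epsilon\sum_{p=1}^k\sum_{i=1}^N|z_{p,i}+\epsilon u_p|+k^{-3}\sum_{\{p,q\}\in E}|u_p+u_q| .
\]

\textbf{Step 1 (spectral mismatch).}
For fixed $p$, the vectors $e_{p,i}+\epsilon e_p$ have length at least one, and their Gram matrix has norm $1+N\epsilon^2=1+1/\epsilon$. Different values of $p$ use disjoint coordinates. The Lipschitz constants of the edge terms sum to at most $1/k$. Hence $\omega\le\theta(1+\epsilon)+1/k\le\bar\omega$.

\textbf{Step 2 (each vertex is a double well).}
Integrate out $z$ and put $y:=\epsilon u$. The law of $y$ is proportional to $e^{-k^2I(y)}\nu^{\otimes k}(dy)$, where $I(y):=\sum_E|y_p+y_q|$ and $\nu$ is the symmetric probability measure
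\[
\nu(dr)\propto e^{-mr^2/(2\epsilon^2)}\big(\E e^{\theta\epsilon|\zeta+r|}\big)^Ndr,\qquad\zeta\sim\cN(0,1/L).
\]
Gaussian concentration gives $0\le\log\E e^{\theta\epsilon|\zeta+r|}-\theta\epsilon\E|\zeta+r|\le\theta^2\epsilon^2/(2L)$. So, uniformly in $r$,
\[
\nu(dr)\propto\exp\big(-k^{10}\Phi(r)+\mathcal O(k^5)\big)dr,\qquad\Phi(r):=\frac m2r^2-\theta\,\E|\zeta+r| .
\]
Here $\Phi''(r)=m-\theta c_\star\sqrt L\,e^{-Lr^2/2}$. This is negative at zero because $\theta>\omega_c$, and it increases strictly to $m$ on $(0,\infty)$. Thus $\Phi$ has exactly two minimizers $\pm r_*$, and $\Phi(r)-\Phi(r_*)\asymp(|r|-r_*)^2$. It follows that the event
\[
\mathcal G:=\big\{\,\big||y_p|-r_*\big|\le r_*/(2k^2)\text{ for all }p\,\big\}
\]
satisfies $\nu^{\otimes k}(\mathcal G^c)\le e^{-c'k^6}$ for some $c'>0$.

\textbf{Step 3 (the signs form a maximum cut).}
Let $q(y)$ be the number of edges whose endpoints have the same sign, and let $q_*$ be its minimum. On $\mathcal G$ we have $|I(y)-2r_*q(y)|\le r_*/2$. Under $\nu^{\otimes k}$ the signs are uniform and independent of $\mathcal G$. So the normalizing constant is at least
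\[
2^{-k-1}\exp\big(-k^2r_*(2q_*+\tfrac12)\big)\ge e^{-Ck^4}.
\]
The set $\mathcal G\cap\{q>q_*\}$ has weight at most $\exp(-k^2r_*(2q_*+\frac32))$, and $\mathcal G^c$ has weight at most $e^{-c'k^6}$. Therefore, with probability $1-o(1)$ under $\pi$, the event $\mathcal G$ holds and the signs of $u$ form a maximum cut.

The instance has size polynomial in $k$. A sampler as in the statement would find a maximum cut with probability $3/4-o(1)$, and this would give $\mathrm{NP}=\mathrm{RP}$. Finally, $u_1$ is symmetric and of order $k^5$ on $\mathcal G$. So $\operatorname{Var}_\pi u_1\to\infty$, and the spectral gaps tend to zero.
\end{proof}

\begin{corollary}[Computational threshold]\label{cor:threshold}
Fix $\delta\in(0,1)$ and rational $0<m\le L$ with $L/m\ge4C_0/\delta$. Consider the targets of Assumption~\ref{ass:main} with a diagonal quadratic anchor and terms $h_j(a_j\cdot x)$, where each $h_j$ is convex or concave and has a derivative of unit cost.
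\begin{itemize}
\item[(i)] If $\omega\le(1-\delta)\omega_c$, then ACMC reaches total variation error $\varepsilon$ in expected time $\tO(\delta^{-2}nd)$. The dependence on $1/\varepsilon$ is polylogarithmic.
\item[(ii)] On the class $\omega\le(1+\delta)\omega_c$, no polynomial-time algorithm reaches error $1/4$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), $\omega^2\le2m^2/L$, so $\lambda\ge\delta m-2C_0m^2/L\ge\delta m/2$. Theorem~\ref{thm:LSI} gives $\alpha=\delta^2m/48$, and $\beta\le5m$. Now apply Theorem~\ref{thm:alg} and Remark~\ref{rem:time}. Part (ii) is Theorem~\ref{thm:hard}.
\end{proof}

For every $L/m\ge1$, the same argument gives nearly linear time when $\omega/\omega_c$ is below a small absolute constant. So the threshold always has order $m/\sqrt L$. We close this section by showing that Theorem~\ref{thm:LSI} has no H\"older analogue.

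\begin{proposition}[Lipschitz continuity is needed]\label{prop:holder}
Let $\vartheta\in(0,1)$ and $\theta>0$. There are targets with anchor $|x|^2/2$ and rank-one terms whose $\vartheta$-H\"older constants $G_j$ satisfy $\|\sum_jG_jP_j\|_{\op}\le6\theta$, and whose spectral gap is exponentially small in $d$.
\end{proposition}

\begin{proof}
Let $x=(u,z)\in\R\times\R^N$, $\epsilon:=N^{-1/2}$ and $A:=\theta K^{-\vartheta}$. Take
\[
W:=-A\sum_{i=1}^N\big[\cos(Kz_i)-\cos(K(z_i+\epsilon u))\big].
\]
A term $\pm A\cos(Kb\cdot x)$ with $|b|\ge1$ has $G_jP_j\preceq2\theta bb^\top$. The two families of vectors $b$ have Gram matrices of norms $1$ and $2$, which gives the bound $6\theta$.

The variable $r=K\epsilon u$ has density proportional to $e^{-N\Phi(r)}$, where
\[
\Phi(r):=\frac{r^2}{2K^2}-\log\E\exp\big(A\cos(K\zeta)-A\cos(K\zeta+r)\big),\qquad\zeta\sim\cN(0,1).
\]
The function $\Phi$ is even and $\Phi(0)=0$. For $r=1$ and $K\to\infty$, expansion to second order shows that the logarithm is $(1+o(1))A^2\sin^2(1/2)$. Since $\vartheta<1$, we can fix $K$ with $\Phi(1)<0$. A fixed neighborhood of $r=0$ then has exponentially small mass as $N\to\infty$. An odd Lipschitz test function that equals $\pm1$ outside this neighborhood proves the claim.
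\end{proof}

\section{Examples}

We return to two of the models considered in \cite{FNZ}. Let $\mathbf X$ be a data matrix with unit rows $X_i$. Let the losses $\ell_i$ be convex and $1$-Lipschitz, as the logistic, hinge and quantile losses are.

\paragraph{Regression with non-convex penalties.}
Let
\[
U(x)=\frac m2|x|^2+\sum_i\ell_i(X_i\cdot x)+\sum_{k=1}^dp(x_k),
\]
where $p$ is the SCAD, MCP or capped $\ell_1$ penalty with slope $\tau$ at the origin. In each case $p(t)-\tau|t|$ is concave and $\tau$-Lipschitz. So $L=m$, $\omega_-=\tau$ and $\omega=\|\mathbf X\|_{\op}^2+2\tau$. If $\tau(c_\star\sqrt m+C_0\omega)\le m/2$, then ACMC reads each data point $\tO(1+\omega^2/m)$ times. For the Lasso and the group Lasso with disjoint groups, $\omega_-=0$ and no condition is needed.

\paragraph{ReLU networks.}
Let $x=(x_1,\dots,x_N)$ be the weights of $N$ hidden units. Fix output weights $b_k=\pm N^{-1/2}$, and let
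\[
U(x)=\frac12|x|^2+\sum_i\ell_i\Big(\sum_{k=1}^Nb_k(X_i\cdot x_k)_+\Big).
\]
Adding $\sum_k|b_k|(X_i\cdot x_k)_+$ to the $i$-th loss turns it into
\[
\sup_{|t|\le1}\Big\{\sum_k(|b_k|+tb_k)(X_i\cdot x_k)_+-\ell_i^*(t)\Big\},
\]
where $\ell_i^*$ is the convex conjugate. This function is convex and $2$-Lipschitz, with projection $\mathsf I_N\otimes X_iX_i^\top$. The compensating terms $-|b_k|(X_i\cdot x_k)_+$ are concave ridge functions. Hence $\omega\le3\|\mathbf X\|_{\op}^2$ and $\omega_-=\|\mathbf X\|_{\op}^2/\sqrt N$.

Once $N\ge C\|\mathbf X\|_{\op}^8$, Theorem~\ref{thm:LSI} gives $\mathrm{LSI}(1/48)$. The gradient evaluations of ACMC then amount to $\tO(\|\mathbf X\|_{\op}^2)$ passes over the data. For uniformly random rows whose number is proportional to the input dimension, $\|\mathbf X\|_{\op}$ is bounded with high probability. In that regime a constant width suffices.

\section{Conclusion}

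An anchor can absorb an additive mismatch whose total size grows with the dimension, as long as the spectral mismatch stays below a constant multiple of $m/\sqrt L$. For large $L/m$ the constant is $\sqrt{\pi/2}$. A momentum-based algorithm works up to this point, and beyond it no efficient algorithm exists unless $\mathrm{NP}=\mathrm{RP}$. We have not determined the exact threshold for bounded $L/m$. It also remains open to extend the algorithm to non-convex terms of higher rank, and to treat the heavy-tailed anchors of \cite{GNZZ,FNZ}.

\end{document}
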